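# Does Machine Learning Create Price Bubbles? — How Tails Decide the Fate of a Pricing Feedback Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform publishes the distribution of recent sale prices. Buyers and sellers use it as a prior, and the platform retrains on the prices they agree. Malik and Manzoor (2023) analyzed a mean–variance version of this loop. They found that it collapses to full reliance when the algorithm is accurate enough, and that it creates no systematic bubbles. We analyze the loop with no parametric restriction on the forecast, and both conclusions change. The outcome depends only on the two tails of the prices that would prevail without the algorithm. Call a tail light or heavy according to whether it is thinner or thicker than a Gaussian tail with four times the variance of participants' private errors. Two light tails produce collapse to a single price. A light lower tail and a heavy upper tail send every home's price to infinity, while the error that the platform measures averages to zero. The reverse case produces a crash. A calibrated forecast that expresses any uncertainty exists exactly when both tails are heavy. For a class that includes lognormal and gamma markets, we also find the speed of the bubble and the exact first-order effect of hiding the forecast from some homes.

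## 1. Introduction

Online platforms display an estimate and a range for almost every home. These displays influence sale prices, and sale prices train the next version of the algorithm. Platforms and regulators need to know whether this loop only adds noise, or whether it can move prices systematically away from values.

Malik and Manzoor (2023) identified the central mechanism. A narrow range invites reliance. Reliance pulls sale prices toward the estimate, which narrows the range further. In their model the forecast is a mean and a variance, and participants respond linearly. Prices can become uninformative, but they remain unbiased on average.

A flexible algorithm learns more than two moments. It learns, for example, that comparable homes sometimes sell far above the estimate and almost never far below it. We therefore let the platform learn the entire price distribution exactly, and let participants respond by Bayes' rule. We keep the behavioral error of the original model: participants take a statement about past *prices* as a statement about *value*.

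We obtain three findings.

First, we classify the long-run outcomes (Proposition 1). With $\sigma^2$ the variance of private errors, the dividing line is the tail of $N(0,4\sigma^2)$.

| | Light upper tail | Heavy upper tail |
|---|---|---|
| **Light lower tail** | Collapse to one price | All prices tend to $+\infty$ |
| **Heavy lower tail** | All prices tend to $-\infty$ | None of these occurs |

The algorithm's initial mean squared error plays no role. A bubble requires no optimism, resale motive, trend extrapolation or change in fundamentals.

Second, a single light tail forces every calibrated algorithm to report zero uncertainty, however it is trained (Proposition 2).

Third, accuracy reports do not reveal the bubble (Proposition 3). In lognormal and gamma markets, the measured error after $n$ rounds is at most $n^{-1+o(1)}$. By then a typical home sells for a price that only a fraction $n^{-1+o(1)}$ of homes would have reached without the algorithm (Proposition 4).

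## 2. Related Literature

One stream of work studies feedback in home valuation. Malik and Manzoor (2023) is the closest paper, and the constant 4 appears in its Proposition 5 as a condition on variances. Fu, Jin and Liu (2022) study the Zestimate loop empirically. Two later papers obtain inflation in simulations. Silaghi et al. (2024) describe a ratchet effect under the assumption that homes never sell below the estimate. Arbuzov, Bei and Shvets (2026) feed the highest of several bids back into valuations. Both build an upward asymmetry into the transaction rule. Our rule is symmetric, and we prove a necessary and sufficient condition for divergence away from the critical threshold.

A second stream studies performative prediction. Perdomo et al. (2020) prove that retraining converges when predictions have weak influence, and show that it can otherwise diverge. Farina and Perdomo (2026) obtain stable mixtures of models without that restriction. Hardt (2026) shows that suitably regularized affine retraining recovers a model-independent signal. In our loop the weight on that signal is itself determined by the forecast. Stable forecasts exist trivially, and the question is whether any of them is informative. Unlike the model collapse of Shumailov et al. (2024), our effects need no sampling or approximation error.

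A third stream studies naive inference from others' actions, which can produce confident errors and extreme beliefs (Eyster and Rabin 2010; Gagnon-Bartsch and Rabin 2016) or house price momentum (Glaeser and Nathanson 2017). Those agents learn about a common state. Ours value different homes and inherit a whole cross-sectional distribution.

Our tools come from empirical Bayes. We use Tweedie's formula (Efron 2011) and an inequality found in Jiang and Zhang (2009). It is classical that posterior means are underdispersed (Louis 1984) and that tails settle conflicts between prior and data (Dawid 1973). Replacing a prior by its average *posterior* gives the EM algorithm (Laird 1978). Siahkoohi and Alemohammad (2026) study overconfidence in a related loop for inverse problems. A market instead replaces the prior by the law of the posterior *mean*. We know of no earlier classification of that iteration.

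## 3. Model

### 3.1 First Component: Market Participants

Fix a cluster of homes that the algorithm cannot tell apart. A home's **unassisted price** $Y$ is what it would sell for with no algorithm, namely its value plus participants' error. In every period, new homes are drawn with $Y\sim P$.

The platform displays a probability distribution $\mu$, called the **forecast**. Participants use $\mu$ as their prior for the home's value, and treat $Y$ as a signal with error $N(0,\sigma^2)$. A home with $Y=y$ sells at the posterior mean

$$
m_\mu(y)=\frac{\int x\,e^{-(y-x)^2/2\sigma^2}\mu(dx)}{\int e^{-(y-x)^2/2\sigma^2}\mu(dx)} .
$$

We maintain one regularity assumption.

**Assumption A.** $P$ has a density $q$ that is continuous and positive on an open interval $J$ and zero elsewhere. The limits

$$
\frac1{V_\pm}=\lim_{y\to\pm\infty}\frac{-2\log q(y)}{y^2}\in[0,\infty]
$$

exist, and $V_\pm\neq4\sigma^2$.

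A tail is **light** if its $V$ is below $4\sigma^2$, and **heavy** if it is above. A bounded tail has $V=0$. For a Gaussian, $V$ is the variance. Exponential, lognormal and Pareto upper tails have $V=\infty$.

### 3.2 Second Component: The Pricing Algorithm

The algorithm learns the latest distribution of sale prices without error. Write $T\mu$ for the law of $m_\mu(Y)$. The first forecast is trained on unassisted sales, so

$$
\mu_0=P,\qquad \mu_{n+1}=T\mu_n .
$$

Let $m_0(y)=y$ and $m_{n+1}=m_{\mu_n}$. Then $m_n(y)$ is the period-$n$ price of a home with unassisted price $y$, and $\mu_n$ is the law of $m_n(Y)$.

An **equilibrium** is a forecast with $T\mu=\mu$. Every point mass is an equilibrium, in which participants ignore their own information. We call any other equilibrium **informative**.

**The Gaussian case.** If $\mu=N(z,s)$, then $m_\mu(y)=\alpha z+(1-\alpha)y$, with reliance $\alpha=\sigma^2/(\sigma^2+s)$. If $P$ is Gaussian with variance $V$, the next forecast has variance $(1-\alpha)^2V$. These are the reliance and error equations of Malik and Manzoor without their finite-sample term. In their notation $\sigma=\sigma_e$ and $V=\sigma_z^2+\delta\sigma_e^2$. Their condition for full reliance to be the only equilibrium becomes $V<4\sigma^2$.

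## 4. Results

The table lists the results. All proofs are in the Appendix. Each lemma also holds with the two tails exchanged.

| Result | Content |
|---|---|
| Lemmas 1–3, Proposition 1 | Classification of long-run prices |
| Lemma 4, Proposition 2 | Existence of informative equilibria |
| Propositions 3–4 | Measured error and speed of the bubble |
| Propositions 5–6 | Finite samples and non-Gaussian errors |
| Proposition 7 | Effect of hiding the forecast |

### 4.1 Long-Run Sale Prices

We begin with extreme homes, for which each tail runs its own copy of the Gaussian loop.

**Lemma 1.** *For every $n$, $m_n(y)/y\to c_n$ as $y\to+\infty$, where $c_0=1$ and*

$$
c_{n+1}=\frac{c_n^2V_+}{\sigma^2+c_n^2V_+},
$$

*read as $1$ if $V_+=\infty$. If the upper tail is light, $c_n\to0$. If it is heavy, $c_n>1/2$ for all $n$.*

This explains the threshold. A slope $c>0$ sustains itself only if $c(1-c)V_+\ge\sigma^2$, and $c(1-c)\le1/4$.

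Lemma 1 takes $y\to\infty$ before $n\to\infty$, so it says nothing about any given home. The next two lemmas carry the behavior of the tails into the body of the market.

**Lemma 2.** *Run the loop from any nondecreasing price function. Suppose that $V_-<\infty$ and $\inf_n\limsup_{y\to-\infty}m_n(y)/y=0$. Then either $m_n$ converges pointwise to a finite constant, or $m_n(y)\to+\infty$ for every $y\in J$.*

**Lemma 3.** *If the upper tail is heavy, then $\sup_{y\in J}\limsup_n m_n(y)=+\infty$.*

Together they give the main result.

**Proposition 1.**

*(a) **Collapse.** If both tails are light, there is $a\in\mathbb R$ such that $m_n(y)\to a$ for every $y$.*

*(b) **Bubble.** If the lower tail is light and the upper tail is heavy, $m_n(y)\to+\infty$ for every $y\in J$.*

*(c) **Crash.** If the lower tail is heavy and the upper tail is light, $m_n(y)\to-\infty$ for every $y\in J$.*

*(d) **Persistence.** If both tails are heavy, $\sup_y\limsup_n m_n(y)=+\infty$ and $\inf_y\liminf_n m_n(y)=-\infty$. In particular, none of the outcomes (a)–(c) occurs.*

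The initial forecast is not to blame. Suppose that $Y$ really is the value plus an independent $N(0,\sigma^2)$ error. Proposition 1 still holds if $\mu_0$ is the true distribution of values, so that the first participants are exactly correct Bayesians.

**Intuition.** A posterior mean lies inside the range of the prior, so each round trims both ends of the forecast. On a light side the trimming compounds. Low-value homes are marked up because the platform reports that almost nothing sells so low, and the next forecast has a higher floor. On a heavy side, exceptional homes are common enough to renew the tail in every round. The floor keeps rising toward an upper tail that never comes down to meet it.

### 4.2 Feedback Loop Equilibrium

An equilibrium need not have the regular tails of Lemma 1, so it requires a separate argument.

**Lemma 4.** *If the upper tail is light, every equilibrium $\mu$ has $m_\mu(y)/y\to0$ as $y\to+\infty$.*

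**Proposition 2.** *An informative equilibrium exists if and only if both tails are heavy.*

This constrains every training method. Let the platform choose $\mu$ by any rule, possibly randomized, before the current home is drawn. The forecast is calibrated if the sale price, conditional on $\mu$, has law $\mu$. That means $T\mu=\mu$ almost surely. With one light tail, a calibrated platform must therefore report zero uncertainty, and sale prices carry no information about homes within the cluster.

### 4.3 Measured Error and the Speed of the Bubble

Take the platform's point estimate $z_n$ to be the median of $\mu_n$. The error it measures on a home of type $y$ is $m_{n+1}(y)-z_n$.

**Proposition 3.** *In the bubble regime, for every $y\in J$,*

$$
\frac1n\sum_{k<n}|m_{k+1}(y)-z_k|\to0,\qquad\text{while}\qquad m_n(y)-y\to\infty .
$$

For rates we use a more specific assumption. It covers lognormal and gamma distributions, and Weibull distributions with shape below 2.

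**Assumption B.** $J=(0,\infty)$. As $y\to\infty$, the function $I=-\log q$ is eventually increasing, is regularly varying with index $\gamma\in[0,2)$, and satisfies $I(y)/\log y\to\infty$. For each $\epsilon>0$, $I(t)\le t^{-\epsilon}$ for all small $t>0$.

Here $V_-=0$ and $V_+=\infty$, so there is a bubble for every $\sigma$.

**Proposition 4.** *Under Assumption B, for every $y\ge0$,*

$$
I(m_n(y))\sim\log n\qquad\text{and}\qquad|m_{n+1}(y)-z_n|\le n^{-1+o(1)} .
$$

A gamma market with scale $\theta$ has $m_n(y)\sim\theta\log n$. A lognormal market with log standard deviation $\tau$ has $\log m_n(y)\sim\tau\sqrt{2\log n}$. Neither rate depends on $\sigma$.

**Hypothetical example.** Measure prices in thousands of dollars and let $\sigma=10$. Consider three clusters whose unassisted prices have the same mean and a standard deviation of 30. A mean–variance model treats them identically.

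- If prices are Gaussian, reliance settles at about $0.13$ and the mean price never changes.
- If they are uniform, the market collapses to one price.
- If they follow a shifted exponential law, every home's price eventually grows like $30\log n$.

## 5. Exogenous Factors

**Market characteristics.** The absence of bubbles is fragile. Start from any Gaussian market with $V<4\sigma^2$ and mix in an arbitrarily small lognormal component. By Proposition 1, collapse turns into a bubble.

**Training data.** Suppose the platform sees only $N$ independent sales per period and publishes their empirical distribution, starting from $N$ unassisted sales. Its forecasts then have bounded support. This stops the bubble, but at a level that diverges with the amount of data.

**Proposition 5.** *Under Assumption B, the forecast converges almost surely to a point mass at a random price $A_N$. As $N\to\infty$, $A_N\to\infty$ in probability.*

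**Participant characteristics.** The bubble does not require Gaussian errors.

**Proposition 6.** *Let participants use the likelihood $e^{-W(y-x)}$, where $W\in C^2$, $W(0)=W'(0)=0$, and $1/K\le W''\le K$ for some $K$. Under Assumption B, $m_n(y)\to\infty$ for every $y\ge0$.*

## 6. Discussion

**Feedback correction.** Malik and Manzoor point to a trade-off between showing the forecast and keeping the training data clean. We can quantify one version of it. Suppose a random fraction $h$ of homes sell unassisted, because the forecast is hidden or ignored, and the platform trains on all sales. The loop becomes

$$
\mu_{n+1}=hP+(1-h)T\mu_n .
$$

**Proposition 7.**

*(a) For each $h\in(0,1)$ this loop has an equilibrium $\mu^h$. At every equilibrium and in every period, the price of a home of type $y$ is within $\sigma\sqrt{2\log(1/h)}+C_y$ of $y$, where $C_y$ does not depend on $h$.*

*(b) In the bubble regime, for any choice of equilibria and every $y\in J$, $m_{\mu^h}(y)\to\infty$ as $h\to0$.*

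*(c) Under Assumption B, $m_{\mu^h}(y)\sim\sigma\sqrt{2\log(1/h)}$ for every $y\in J$.*

Equilibrium overpricing is therefore unbounded as adoption becomes universal. It grows slowly, however, so a small unassisted share is an effective safeguard.

**Scope.** Tails are measured on the scale where participants regard their errors as additive. If that scale is logarithmic, the results apply to log prices. We hold $P$ fixed, and the dynamic results use only the latest period's sales. Participants never lose trust in the forecast, so the model does not say when a bubble would burst. The rates are asymptotic and give no onset time. We leave open the critical case $V_\pm=4\sigma^2$, and whether the loop converges in case (d).

## 7. Conclusion

When a platform learns the full distribution of the prices it influences, the tails of the market decide the long-run outcome. One light tail rules out every informative calibrated forecast. A light lower tail combined with a heavy upper tail produces an unbounded bubble whose measured errors average to zero. Auditing the platform against the sales it influences cannot exclude this outcome. Keeping some sales free of its influence can.

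## Appendix: Proofs

### A.1 Preliminaries

Rescale so that $\sigma=1$. The constants $C$ and $c>0$ may change from line to line. For a nonzero measure $\mu$ of mass at most one, define $m_\mu$ and $T\mu$ as before, and put

$$
f_\mu(y)=\int e^{-(y-x)^2/2}\mu(dx),\qquad g_\mu=-\log f_\mu\ge0,\qquad \Lambda_\mu(y)=\frac{y^2}2-g_\mu(y).
$$

Write $g_n=g_{\mu_n}$. Note that $g_n$ determines $m_{n+1}$. We use four elementary facts.

**(F1)** The function $\Lambda_\mu(y)=\log\int e^{xy-x^2/2}\mu(dx)$ is convex, $\Lambda_\mu'=m_\mu$, and $m_\mu'$ is the posterior variance. So $m_\mu$ is strictly increasing unless $\mu$ is concentrated at one point.

**(F2)** The posterior expectation of $e^{(x-y)^2/2}$ is at most $e^{g_\mu(y)}$. By Jensen's inequality,

$$
m_\mu'(y)+(m_\mu(y)-y)^2\le2g_\mu(y).
$$

Since $g_\mu'(y)=y-m_\mu(y)$, it follows that $\sqrt{2g_\mu}$ is 1-Lipschitz.

**(F3)** The measures of mass at most one form a convex, vaguely compact set, on which each $f_\mu(y)$ is continuous in $\mu$. If $\nu_k\to\nu\ne0$ vaguely, then $m_{\nu_k}\to m_\nu$ pointwise, because the integrands vanish at infinity. By monotonicity the convergence is locally uniform. Also $T\nu_k\to T\nu$ weakly.

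**(F4)** Suppose $0\le m'\le L$ on an interval, and the values of $m$ there cover $[x,x+d]$. Then $m$ maps some subinterval of length $d/L$ into $[x,x+d]$.

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** Write $V=V_+$ and assume $m_n(y)/y\to c_n\in[0,1]$. We have

$$
e^{-g_n(y)}=\int e^{-(y-m_n(w))^2/2}q(w)\,dw .
$$

First let $0<V<\infty$, and fix a small $\eta>0$. For large $y$, the points $w\le\eta y$ contribute at most $e^{-(1-2\eta)^2y^2/2}$. A compact subinterval of $J$ contributes at least $e^{-y^2/2-O(y)}$. On $w\ge\eta y$, the asymptotics of $m_n$ and $q$ hold uniformly. Laplace's method with $w=ty$, followed by $\eta\to0$, gives

$$
\frac{2g_n(y)}{y^2}\to\min_{t\ge0}\Big[(1-c_nt)^2+\frac{t^2}V\Big]=\frac1{1+c_n^2V}=1-c_{n+1}. \tag{1}
$$

If $V=0$, the points $w\ge\eta y$ are negligible and the limit is $1$. If $V=\infty$, then $c_n=1$, and the points $w\in[y,y+1]$ show that the limit is $0$.

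In all cases $\Lambda_{\mu_n}(y)/y^2\to c_{n+1}/2$. Convexity then gives $m_{n+1}(y)/y\to c_{n+1}$.

Finally, $c_{n+1}\le c_n\sqrt V/2$, so $c_n\to0$ if $V<4$. If $V>4$ and $c_n>1/2$, then $c_n^2V>1$, so $c_{n+1}>1/2$. ∎

**Proof of Lemma 2.** Fix a point of $J$ and translate it to $0$. It suffices to show that either $m_n(0)\to+\infty$, or $m_n$ converges pointwise to a constant.

Write $w^-=\max(-w,0)$. Say that a nondecreasing function $m$ *has bound* $(a,\epsilon)$ if $m(w)\ge a-\epsilon w^-$ for all $w$. By monotonicity, only $w\le0$ needs checking. Since $V_-<\infty$, there is $\lambda>0$ with $E\,e^{\lambda(Y^-)^2}\le e$.

*Step 1: one round.* Let $m$ have bound $(a,\epsilon)$ with $\epsilon\le1$, and let $M\ge\max(1,|a|,|m(0)|)$. Let $\mu$ be the law of $m(Y)$, and write $g=g_\mu$ and $\tilde m=m_\mu$. We have $|m|\le M+1$ on $[-1,0]$, and this interval has positive probability. Together with (F2), this gives

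$$
2g(y)\le(|y|+M+1)^2+C,\qquad|\tilde m(0)|\le M+C. \tag{2}
$$

Fix $y\le0$. Define the probability measure $\rho(dw)=e^{g(y)-(y-m(w))^2/2}P(dw)$, and let $u=\int w^-d\rho<\infty$. Then $\tilde m(y)=\int m\,d\rho\ge a-\epsilon u$. Also

$$
\int e^{\lambda(w^-)^2+(y-m(w))^2/2}\,d\rho\le e^{1+g(y)} .
$$

Jensen's inequality therefore gives

$$
1+g(y)\ \ge\ \lambda u^2+\tfrac12(y-\tilde m(y))^2\ \ge\ \lambda u^2+\tfrac12y^2-|y|(M+\epsilon u).
$$

With (2), this yields $u^2\le C(M^2+M|y|+\epsilon u|y|)$. Hence $u\le C(M+\sqrt{M|y|}+\epsilon|y|)$.

So there is $\epsilon_0>0$, depending only on $P$, such that $u\le CM+|y|/2$ whenever $\epsilon\le\epsilon_0$. In that case $\tilde m$ has bound $(a-C\epsilon M,\epsilon/2)$.

*Step 2: all later rounds.* Iterate Step 1 with $\epsilon_k=2^{-k}\epsilon$, $M_0=M$ and $M_{k+1}=(1+C\epsilon_k)M_k+C$. Then $M_k\le C(M+k)$, so $\sum_k\epsilon_kM_k\le C\epsilon M$. Thus there is a constant $C_1$ with the following property. If $m_n$ has bound $(a,\epsilon)$ with $\epsilon\le\epsilon_0$, and $M\ge\max(1,|a|,|m_n(0)|)$, then

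$$
m_{n+k}\text{ has bound }(a-C_1\epsilon M,\ 2^{-k}\epsilon)\quad\text{for all }k\ge0. \tag{3}
$$

Call $a$ a *floor* if, for each $\epsilon>0$, $m_n$ has bound $(a,\epsilon)$ for all large $n$. By hypothesis, some $m_n$ has a bound $(a,\epsilon_0)$ with $a$ finite. So floors exist, by (3). Let $a^*$ be their supremum. Every smaller number is a floor, and $\liminf_nm_n(y)\ge a^*$ for all $y$.

*Step 3: bounded prices approach $a^*$.* Suppose $m_n(0)\not\to+\infty$, so that $a^*<\infty$. Choose $A>a^*$ such that $\mathcal N=\{n:m_n(0)\le A\}$ is infinite. By (2), both $g_n(0)$ and $m_{n+1}(0)$ are bounded along $\mathcal N$. Let $M$ bound $|a^*|+1$ and $|m_{n+1}(0)|$ along $\mathcal N$. Fix any $R>\max(3C_1M,3/\epsilon_0)$.

Suppose that, for some $\eta\in(0,1)$, we have $m_{n+1}(-R)\ge a^*+\eta$ for infinitely many $n\in\mathcal N$. For large such $n$, $m_{n+1}$ has bound $(a^*-\eta,\eta/R)$. Use this bound on $(-\infty,-R]$, and monotonicity on $[-R,0]$. It follows that $m_{n+1}$ has bound $(a^*+\eta,3\eta/R)$. By (3), $a^*+\eta(1-3C_1M/R)$ is a floor above $a^*$, which is impossible.

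Hence $m_{n+1}(-R)\to a^*$ along $\mathcal N$, for every large $R$. Let $\nu$ be a vague limit point of $(\mu_n)_{n\in\mathcal N}$. It is nonzero because $g_n(0)$ is bounded. By (F3), $m_\nu=a^*$ on a half-line. By (F1), $\nu$ is concentrated at $a^*$. So $m_{n+1}\to a^*$ pointwise along $\mathcal N$.

In particular, $n+1\in\mathcal N$ for every large $n\in\mathcal N$. Thus $\mathcal N$ contains all large integers, and $m_n\to a^*$ pointwise. ∎

**Proof of Lemma 3.** Fix $y_0\in J$. We first show that there is $R_0$ such that, for all $y\ge R_0$ and all $\mu$,

$$
g_\mu(y)=\frac{y^2}4,\quad m_\mu(y)\ge\frac y2,\quad m_\mu(y_0)\le\frac y2-1\quad\Longrightarrow\quad f_{T\mu}(y)\ge4e^{-y^2/4}. \tag{4}
$$

By (F2), $m_\mu'\le2g_\mu\le4y^2$ on $[y_0,y]$ when $y$ is large. By (F4), $m_\mu$ maps a subinterval of length $1/(4y^2)$ into $[y/2-1,y/2]$. Therefore

$$
f_{T\mu}(y)\ge\frac{e^{-(y/2+1)^2/2}}{4y^2}\min_{[y_0,y]}q\ \ge\ \exp\Big(-\frac{y^2}8-\frac{y^2}{2V_+}-o(y^2)\Big).
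$$

The error term does not depend on $\mu$. Since $V_+>4$, this proves (4).

Now suppose the lemma fails. The interval $J$ is unbounded above, so there is $A\ge1$ with $\limsup_nm_n(y)<A$ for all real $y$. Put $H_n(y)=y^2/4-g_n(y)$. Then $H_n(0)\le0$ and $H_n'(y)=m_{n+1}(y)-y/2$. So on any fixed interval $[0,R']$,

$$
H_n(y)\le Ay-y^2/4\qquad\text{for all large }n. \tag{5}
$$

Fix $R>\max(4A,R_0)$. For large $n$ we have $H_n(R)<0$. On the other hand, $H_n(y)\to\infty$ as $y\to\infty$, by (1) and $c_{n+1}>1/2$. Let $y_n$ be the first zero of $H_n$ above $R$. By (5), $y_n\to\infty$.

At a first zero, $H_n'(y_n)\ge0$. Also $m_{n+1}(y_0)\le A\le y_n/2-1$. Thus (4) applies to $\mu_n$ and gives $H_{n+1}(y_n)>0$. Hence $y_{n+1}<y_n$ for all large $n$, which contradicts $y_n\to\infty$. ∎

**Proof of Lemma 4.** Drop the subscript $\mu$ and write $V=V_+<4$. If the lemma fails, there are $\beta>0$ and a sequence $r\to\infty$ with $m(r)\ge\beta r$. In particular, $m$ is strictly increasing.

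The convex functions $t\mapsto\Lambda(rt)/r^2$ are locally bounded, because $\Lambda(0)+m(0)y\le\Lambda(y)\le y^2/2$. Along a subsequence they converge locally uniformly to a convex function $\Lambda_*$. Wherever $\Lambda_*$ is differentiable, $m(rt)/r\to\Lambda_*'(t)$.

Let $G(t)=t^2/2-\Lambda_*(t)\ge0$. We claim that at every point of differentiability $t>1$,

$$
\kappa:=G(t)-\tfrac12G'(t)^2\ \ge\ \frac{t^2}{2V}. \tag{6}
$$

If $V=0$, (6) is already a contradiction. Otherwise, for almost every $t>1$, it gives

$$
t\,\frac{d}{dt}\frac{G}{t^2}=\frac{G'}t-\frac{2G}{t^2}\le\frac{G'}t-\Big(\frac{G'}t\Big)^2-\frac1V\le\frac14-\frac1V<0 .
$$

Since $G$ is locally Lipschitz, $G/t^2\to-\infty$, contradicting $G\ge0$.

It remains to prove (6). Suppose it fails at $t$. Put $y=rt$ and $x=m(y)\ge\beta r$. Let $\pi(d\xi)=e^{g(y)-(y-\xi)^2/2}\mu(d\xi)$ be the posterior at $y$. We show that $\pi$ is extremely concentrated, and then that this is impossible.

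*The posterior is concentrated.* Since $\mu$ is an equilibrium and (6) fails,

$$
\mu(x,\infty)=P(Y>y)\le e^{-(\kappa+2c)r^2}
$$

for some $c>0$ and all large $r$. On $(x,x+\eta r]$, the density $d\pi/d\mu$ is at most $e^{(\kappa+C\eta+o(1))r^2}$. So for a small fixed $\eta>0$, we have $\pi(x,x+\eta r]\le e^{-cr^2}$.

For the rest of the upper side, take $s>0$. Then

$$
\frac1{r^2}\log\int e^{sr(\xi-x-\eta r)}\,\pi(d\xi)\to\Lambda_*(t+s)-\Lambda_*(t)-s\Lambda_*'(t)-s\eta .
$$

By differentiability, the limit is negative for small $s$. For large $r$ and $\xi>x+\eta r$, we have $\xi-x\le\eta r\,e^{sr(\xi-x-\eta r)}$. Hence $\int(\xi-x)^+d\pi$ is exponentially small in $r^2$. Since $x$ is the mean of $\pi$, so is $\int|\xi-x|\,d\pi$. Thus, with a new $c>0$,

$$
\pi[x-1,x+1]\ge\tfrac12,\qquad\pi[x-2,x-1]\le e^{-cr^2}. \tag{7}
$$

*Such concentration is impossible.* Define $w'<w$ in $(0,y)$ by $m(w')=x-2$ and $m(w)=x-1$. By (F2), $m(w)\le2w+C$, and $m'\le Cr^2$ on $[0,y]$. So $w\ge\beta r/3$ and $w-w'\ge1/(Cr^2)$.

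If $V=0$, the first part of (7) gives

$$
P(Y\ge w)=\mu[x-1,\infty)\ge\tfrac12e^{-g(y)}\ge e^{-Cr^2}.
$$

This contradicts $V=0$, because $w\ge\beta r/3$.

If $V>0$, note that $d\pi/d\mu$ varies by a factor $e^{O(r)}$ over $[x-2,x+1]$. So (7) gives

$$
P[w',w]=\mu[x-2,x-1]\le e^{-cr^2+O(r)}\,P(Y\ge w).
$$

But by Assumption A, both $P[w-1/(Cr^2),w]$ and $P(Y\ge w)$ equal $\exp(-w^2/2V+o(r^2))$. This contradiction proves (6). ∎

### A.3 Proofs of the Propositions

**Proof of Proposition 1.** If the lower tail is light, Lemmas 1 and 2 show that prices tend to a constant or to $+\infty$. If the upper tail is also light, the reflected statement excludes $+\infty$, which gives (a). If the upper tail is heavy, Lemma 3 excludes a constant, which gives (b). Part (c) is the reflection of (b). Part (d) is Lemma 3 together with its reflection.

Now suppose that $P=\nu*N(0,1)$ and that the loop starts from $\mu_0=\nu$. Then $g_0=-\log q$ up to a constant, so $c_1=1-1/V$ on each side. This exceeds $1/2$ on a heavy side and equals $1$ when $V=\infty$. The same proofs therefore apply from $n=1$ onward. ∎

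**Proof of Proposition 2.** Suppose one tail is light, say the lower one, and let $\mu$ be an equilibrium. By the reflection of Lemma 4, Lemma 2 applies to the constant sequence $m_n=m_\mu$. So $m_\mu$ is constant, and $\mu$ is a point mass.

Now suppose both tails are heavy, so that $J=\mathbb R$. For $L\ge1$, let $\mathcal C$ be the set of measures of mass at most one with

$$
f_\mu(y)\ge b(y):=e^{-L-y^2/4}\qquad\text{for all }y .
$$

This set is convex and vaguely compact. It contains $N(0,1)$ and no point mass. We show that $\mu\mapsto(\mu+T\mu)/2$ maps $\mathcal C$ into itself when $L$ is large. By (F3) and the Schauder–Tychonoff theorem, this map then has a fixed point, which is an informative equilibrium.

Fix $\mu\in\mathcal C$ and $y\in\mathbb R$. If $f_\mu(y)\ge2b(y)$, there is nothing to prove. Otherwise it suffices to show $f_{T\mu}(y)\ge b(y)$. In that case,

$$
\Lambda_\mu(y)\le\frac{y^2}4-L+\log2,\qquad\Lambda_\mu(y\pm1)\ge\frac{(y\pm1)^2}4-L .
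$$

By convexity, $m_\mu(y+1)\ge y/2-1$ and $m_\mu(y-1)\le y/2+1$. So $|m_\mu(w)-y/2|\le1$ for some $w\in[y-1,y+1]$.

On $[y-2,y+2]$, (F2) gives $m_\mu'\le\Gamma:=2L+(|y|+2)^2/2$. Thus $|m_\mu-y/2|\le2$ on $[w,w+1/\Gamma]$. Since both tails are heavy, there are $c,\eta>0$ such that $\min_{[y-2,y+2]}q\ge c\,e^{-(1/8-\eta)y^2}$ for all $y$. Hence

$$
f_{T\mu}(y)\ge\frac c\Gamma\,e^{-(|y|/2+2)^2/2-(1/8-\eta)y^2}\ge\frac{c'}L\,e^{-y^2/4},
$$

where $c'>0$ depends only on $P$. Choose $L$ with $c'/L\ge e^{-L}$. ∎

**Proof of Proposition 3.** For $y,w\in J$, put $d_k(y,w)=m_{k+1}(y)-m_k(w)$. Choose $w'<w$ in $J$. For large $k$, we have $y\le m_k\le m_k(w)$ on $[w',w]$, so

$$
2g_k(y)\le(m_k(w)-y)^2+C .
$$

Since $m_k(w)\to\infty$, (F2) shows that the positive part of $d_k(y,w)$ tends to zero.

Let $y_0$ be the median of $P$, so that $z_k=m_k(y_0)$. Then

$$
\sum_{k<n}\big[d_k(y,y_0)+d_{k+1}(y_0,y)\big]=z_n+z_{n+1}-z_0-z_1,
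$$

which is nonnegative for large $n$. The positive parts of these $2n$ terms sum to $o(n)$. Hence so do the negative parts, and $\sum_{k<n}|d_k(y,y_0)|=o(n)$. The second claim is Proposition 1(b). ∎

**Proof of Proposition 4.** Let $e^{-\omega(y)}$ be the least probability of an interval of length $y^{-4}$ inside $[0,2y]$. As $y\to\infty$, Assumption B gives

$$
\omega(y)=o(y^2),\qquad-\log P(0,y^{-4}]\le y^{o(1)},\qquad P(Y>y)\le e^{-(1-o(1))I(y)}. \tag{8}
$$

The first two bounds follow by integrating $q$ over the right half of the interval. The third holds because $I$ is eventually increasing and $e^{-\epsilon I}$ is integrable at infinity for each $\epsilon>0$. Also $EY^2<\infty$.

Put $a_n=m_n(0)$. The measure $\mu_n$ lives on $[a_n,\infty)$, so $a_{n+1}\ge a_n$. Fix $\eta\in(0,1/4)$.

*Step 1: the upper tail survives.* We claim that there is $R$ such that, for all $n$ and all $y\ge\max(R,a_n+1)$,

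$$
\mu_n[y-1,y]\ge e^{-\omega(y)}\qquad\text{and}\qquad g_n(y)\le\eta^2y^2/2. \tag{9}
$$

Choose $R\ge2$ so that $1/2+\omega(y)\le\eta^2y^2/2$ for $y\ge R$. Then the first inequality implies the second. It holds for $n=0$.

Assume (9) for $n-1$, and let $y\ge\max(R,a_n+1)$. By (F2), $m_n(2y)\ge2(1-\eta)y\ge y$, and $m_n'\le4y^2$ on $[0,2y]$. Since $m_n(0)\le y-1$, (F4) gives (9) for $n$.

If $a_n$ were bounded, (9) and (F2) would keep $m_n(y)$ bounded for a fixed large $y$. This contradicts Proposition 1, so $a_n\to\infty$. From now on $n$ is large and $a=a_n$. By (9) and (F2),

$$
m_n'\le5a^2\ \text{ on }[0,2a],\qquad m_n((1+2\eta)a)\ge(1-\eta)(1+2\eta)a\ge a+1. \tag{10}
$$

*Step 2: ordinary homes sell near $a_n$.* Define

$$
D=m_n(Y)-a\ge0,\qquad s_n=\sup_{[0,(1-\eta)a_{n-1}]}m_n',\qquad e_n=P\big(Y>(1-\eta)a_{n-1}\big).
$$

For $0\le y\le(1-\eta)a$, put $\theta=a-y\in[\eta a,a]$. The posterior at $y$ reweights the law of $D$ by $e^{-\theta D-D^2/2}/Z$, where

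$$
e^{-2}P(D\le1/a)\le Z\le1 .
$$

By (10), $D\le1/a$ whenever $Y\le a^{-4}$. So (8) gives $\log(1/Z)\le a^{o(1)}$. The event $\{\theta D>\log(1/Z)+t\}$ has posterior probability at most $e^{-t}$. Hence the posterior second moment of $D$ is at most $a^{-2+o(1)}$. For all large $n$, it follows that

$$
a_{n+1}-a_n\le1,\qquad s_n\le a_n^{-3/2}.
$$

We now use these bounds to improve themselves. Outside an event of probability $e_n$, we have $D\le s_nY$. In particular $P(D\le1/a)\ge P(Y\le\sqrt a)\ge1/2$, so $Z\ge c$. On the exceptional event, use $De^{-\theta D}\le1$ and $D^2e^{-\theta D}\le1$. Bounding the first two posterior moments of $D$ gives

$$
a_{n+1}-a_n\le C(s_n+e_n),\qquad s_{n+1}\le C(s_n^2+e_n)\le\tfrac12s_n+Ce_n. \tag{11}
$$

*Step 3: upper bound on the speed.* Let $k$ be the first index with $a_{k-1}\ge(1-\eta)a_n$. Then $k\to\infty$ with $n$, and $a_k\le(1-\eta)a_n+2$. Summing both parts of (11) from $k$ to $n-1$ gives

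$$
\eta a_n-2\le C+Cn\,P\big(Y>(1-\eta)^2a_n\big).
$$

By (8), $\log n\ge(1-o(1))\,I((1-\eta)^2a_n)$.

*Step 4: lower bound on the speed.* We have $m_n(1)-a\le s_n<1/a$. By (10) and (F4), $m_n-a$ lies in $[1/a,2/a]$ on an interval of length $a^{-4}$ inside $[1,(1+2\eta)a]$. Therefore

$$
a_{n+1}-a_n\ge E\big[De^{-aD-D^2/2}\big]\ge e^{-3}a^{-5}e^{-I((1+2\eta)a)} .
$$

The right side decreases in $a$ for large $a$. Summing over periods gives $n\le C+Ca_n^6\,e^{I((1+2\eta)a_n)}$. Hence $\log n\le(1+o(1))\,I((1+2\eta)a_n)$.

Since $\eta$ is arbitrary, Steps 3 and 4 and regular variation give $I(a_n)\sim\log n$. For fixed $\eta$, (8) then gives $e_n\le n^{-(1-\eta)^\gamma+o(1)}$. By (11), the same bound holds for $s_n$ and for $a_{n+1}-a_n$. Finally, $0\le m_n(y)-a_n\le s_ny$ for fixed $y\ge0$ and large $n$. Both claims follow on letting $\eta\to0$. ∎

**Proof of Proposition 5.** Let $\hat\mu_n$ be the empirical forecast. The convex hulls of the supports are nested; let $d_n$ be their lengths. A posterior variance under $\hat\mu_n$ is at most $d_n^2/4$.

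If $d_0>0$, fix a subinterval of $J$ of length $2/d_0$. Whenever all $N$ new draws fall in it, $d_{n+1}\le d_n/2$. This happens infinitely often almost surely, so the supports shrink to a point $A_N$.

For fixed $n$, $\hat\mu_n\to\mu_n$ weakly in probability as $N\to\infty$. This follows by induction from (F3) and the law of large numbers. All draws are positive, so $A_N\ge m_{\hat\mu_n}(0)$. The right side tends to $a_{n+1}$ in probability. Since $n$ is arbitrary and $a_n\to\infty$, the claim follows. ∎

**Proof of Proposition 6.** Redefine $g_\mu(y)=-\log\int e^{-W(y-x)}\mu(dx)$, and let $X$ have the posterior law at $y$. Jensen's inequality gives $E\,W(y-X)\le g_\mu(y)$. Hence $E(X-y)^2\le2Kg_\mu(y)$. Moreover,

$$
0\le m_\mu'=\operatorname{Cov}\big(X,-W'(y-X)\big)\le2K^2g_\mu,\qquad|g_\mu'|=|E\,W'(y-X)|\le K\sqrt{2Kg_\mu}.
$$

So (F2) holds up to constants. Take $\eta\le1/(2\sqrt K)$ and $R$ large. In the induction proving (9), we again have $m_n(2y)\ge y$ and $m_n'\le Cy^2$ on $[0,2y]$. So (9) still holds.

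Suppose $a_n\le A$ for all $n$, and take $y=\max(R,A+2)$. Then (9) gives

$$
a_{n+1}-a_n\ge\int(x-a_n)e^{-W(-x)}\mu_n(dx)\ge e^{-Ky^2/2-\omega(y)}
$$

for every $n$, a contradiction. Hence $m_n(y)\ge a_n\to\infty$ for all $y\ge0$. ∎

**Proof of Proposition 7.** (a) The measures of mass at most one with $f_\mu\ge hf_P$ form a nonempty compact convex set. The map $\mu\mapsto hP+(1-h)T\mu$ sends this set continuously into itself, so it has a fixed point. Every equilibrium and every iterate satisfies $g_\mu\le g_P+\log(1/h)$. The price bound follows from (F2).

(b) Let $h\le1/2$, and write $g$ and $m$ for the functions attached to $\mu^h$. Fix $y_0\in J$ and put $B=m(y_0)$. With $R_0$ as in (4), we claim that

$$
g(R)\le R^2/4\qquad\text{for all }R\ge\max(R_0,2B+2). \tag{12}
$$

By (1) and $g\le g_P+\log(1/h)$, we have $g(y)<y^2/4$ for all large $y$. If (12) fails at $R$, let $y$ be the first point above $R$ with $g(y)=y^2/4$. There $m(y)\ge y/2$. So (4) gives

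$$
e^{-y^2/4}=f_{\mu^h}(y)\ge\tfrac12f_{T\mu^h}(y)\ge2e^{-y^2/4},
$$

a contradiction.

Suppose $B$ is bounded above along a sequence $h\to0$. By (12), any vague limit point $\nu$ has $g_\nu(R)\le R^2/4$ for all large $R$. So $\nu$ is nonzero and is not concentrated at a point. By (F3), $\nu=T\nu$, which contradicts Proposition 2. Hence $B\to\infty$.

(c) Put $a=m(0)\in[0,B]$ and $R=8B$. For small $h$, (12) and (F2) give $m(R)\ge(1-1/\sqrt2)R\ge a+2$, and $m'\le4R^2$ on $[0,R]$. By (F4) and (8),

$$
P\big(1\le m(Y)-a\le2\big)\ge e^{-o(B^2)} .
$$

By the definition of $a$, we have $\int(x-a)e^{-x^2/2}\mu^h(dx)=0$. The unassisted sales contribute at least $-ha$ to this integral. All other sales have $x\ge a$. Therefore

$$
\tfrac12e^{-(a+2)^2/2-o(B^2)}\le ha .
$$

Since $a\le B$, this gives $\log(1/h)\le(1+o(1))B^2/2$. Part (a) gives the reverse inequality. ∎
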